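# A Short Proof of the Universal Rates for Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Moran and Velegkas (2024) showed that every binary concept class has one of four optimal universal rates in active learning, and that infinite Littlestone, star and VCL trees determine which one. We give a short proof of their full characterization that quotes no earlier theorem on learning rates. The main tool is a tournament that spends one label per comparison and removes the need to estimate any distribution-dependent quantity. For the $o(1/n)$ rate, the hardest part of the original proof, it then suffices to infer labels from a single random tuple of points. The two faster rates come from one algorithm, and all three lower bounds come from one construction.

## 1 Introduction

An *active* learner sees many unlabeled points and pays only for the labels it requests. Its *learning curve* is its expected error as a function of the number $n$ of requests. In the *universal* framework of Bousquet et al. (2021), an algorithm $\hat h_n$ achieves rate $R$ if

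$$(\forall \text{ realizable } P)\ (\exists C,c>0)\ (\forall n)\qquad \mathbb E[\mathrm{er}_P(\hat h_n)]\le C\,R(cn).$$

The constants may depend on $P$, but the algorithm may not.

Hanneke et al. (2024) determined the optimal rate of every concept class. Much of their proof goes into estimating quantities that depend on $P$: the stopping time of a game, a quantile of certain VC dimensions, and several shattering probabilities. We prove the same theorem with algorithms that estimate none of these. They build a sequence of candidate classifiers and choose among them. Competing with the $j$-th candidate costs a factor $2^j$ in expected error, which universal rates can afford.

### 1.1 Related Work

**Universal Rates.** The use of Gale–Stewart games on independent batches is due to Bousquet et al. (2021), and batching remains central in the agnostic theory of Hanneke and Moran (2026). From Hanneke et al. (2022) we take the ideas of trying every labeling of an unlabeled batch and of forming a class by majority vote. The closest work is Hanneke et al. (2024), which contains the only proof of the characterization that we know of. From it we take the star game, the averaging argument for the star number of a majority class, the use of a passive learner as a fallback, and the idea of hiding later stages of a lower bound from the unlabeled sample.

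**Active Learning.** Balcan et al. (2010) combined countably many learners by splitting the budget and comparing outputs where they disagree. Our tournament is a one-query version of that idea and of ActiveSelect (Hanneke, 2012). Inferring labels from shattered tuples is due to Hanneke (2012), extending Cohn et al. (1994). Lemma 3.3 is the halving argument of Hegedűs (1995), which Hanneke and Yang (2015) connected to the star number.

**Partial Concept Classes.** The lists in Section 3 can be viewed as restrictions of a partial concept class. As in Alon et al. (2021), we predict from them with the one-inclusion graph of Haussler et al. (1994).

### 1.2 Formal Setting

**Learning Model.** Let $\mathcal X$ be a Polish space and $\mathbb H\subseteq\{0,1\}^{\mathcal X}$ a measurable class. Appendix A treats measurability. A distribution $P$ on $\mathcal X\times\{0,1\}$ has marginal $P_{\mathcal X}$, and $\mathrm{er}(h)=P[h(x)\ne y]$. We call $P$ *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$.

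A *sample* is a finite set of labeled examples. For tuples $x,y$ we write $(x,y)$ for the sample $\{(x_i,y_i)\}$. The *version space* $\mathbb H_S$ consists of the concepts that agree with $S$, and $S$ is *realizable* if $\mathbb H_S\neq\emptyset$. For realizable $P$, a sample $S\sim P^m$ is almost surely realizable, since a given $h$ errs on it with probability at most $m\cdot\mathrm{er}(h)$.

**Active Learning Model.** With budget $n$, the learner sees the points of $u(n)$ i.i.d. examples, where $u(n)$ is arbitrary but fixed in advance. It adaptively requests at most $n$ of their labels and outputs a classifier $\hat h_n$. All of its decisions must be universally measurable.

**Learning Rates.** A *rate* is a positive function $R(n)\to0$. The class is *learnable at rate $R$* if some algorithm achieves $R$. It is *not learnable faster than $R$* if, for every algorithm, there are a realizable $P$ and $C,c>0$ with $\mathbb E[\mathrm{er}(\hat h_n)]\ge CR(cn)$ for infinitely many $n$. Finitely many values of $n$ affect only the constants, so we consider large $n$ throughout.

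**Combinatorial Measures.** We describe the three kinds of trees in a common language.

**Definition 1.1.** A *challenge of order $k$* is a list of samples, called its *options*, of one of three types.

- **Littlestone.** It is given by a point $x$, regardless of $k$. The options are $(x,0)$ and $(x,1)$.
- **Star.** It is given by $x\in\mathcal X^k$ and a center $c\in\{0,1\}^k$. The options are the $(x,y)$ such that $y$ differs from $c$ in exactly one coordinate.
- **VCL.** It is given by $x\in\mathcal X^k$. The options are all $(x,y)$ with $y\in\{0,1\}^k$.

In an *infinite tree* of a given type, for every $k\ge1$, each node at depth $k-1$ carries a challenge of order $k$ and has one child per option. The options along every finite path from the root must together form a realizable sample.

### 1.3 Main Results

**Theorem 1.2** (Hanneke et al., 2024, Theorems 1.5 and 1.6). *For every concept class $\mathbb H$:*

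1. *With no infinite Littlestone tree, $\mathbb H$ is learnable at every rate.*
2. *With an infinite Littlestone tree and no infinite star tree, $\mathbb H$ is learnable at rate $e^{-n}$ and not faster.*
3. *With an infinite star tree and no infinite VCL tree, one algorithm has $\mathbb E[\mathrm{er}(\hat h_n)]=o(1/n)$ for every realizable $P$. For every rate $R=o(1/n)$, the class is not learnable faster than $R$.*
4. *With an infinite VCL tree, for every rate $R$, the class is not learnable faster than $R$.*

*Exactly one of the four conclusions holds.*

The upper bounds are Theorems 3.4 and 4.4, and the lower bounds are Theorem 5.2. The last sentence follows because the four hypotheses cover all classes, and the lower bound in each item contradicts the upper bounds in the earlier items.

### 1.4 Comparison to the Original Proof

**Sublinear rates.** The original algorithm plays $\sqrt n$ games, estimates a quantile of the VC dimensions of the resulting partial classes, and averages estimated shattering probabilities over them. We work with the version spaces of $\mathbb H$ itself, and each candidate uses one random tuple. That tuple only has to be useful with positive probability.

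**Faster rates.** The original proof quotes an algorithm for item 1. For item 2 it estimates a stopping time and calls the active learner of Hanneke and Yang (2015). We obtain both items from one list of possible labelings, computed without any queries.

**Lower bounds.** The original proof quotes two lower bounds and proves the third with a random branch and Fatou's lemma. We use one deterministic construction for all three.

Like the original proof, ours uses the measurable Gale–Stewart theorem. It is stated in Appendix A, together with the three classical facts that we quote.

## 2 Two Elementary Tools

For a budget $n$, put

$$L=1+\lfloor\log_4 n\rfloor,\qquad n_j=\lfloor n/2^{j+1}\rfloor .$$

**Lemma 2.1** (Selection). *Suppose that candidates $h_1,\dots,h_L$ are computed from disjoint parts of the data, with $h_j$ using at most $n_j$ queries. For every $\varepsilon>0$, with a fixed number of further unlabeled points and at most $n$ queries in total, one can output $\hat h$ with*

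$$\mathbb E[\mathrm{er}(\hat h)]\le \mathbb E\Big[\min_{j\le L}2^j\,\mathrm{er}(h_j)\Big]+\varepsilon .$$

*Proof.* Let $M=\lceil 2^L/\varepsilon\rceil$. In a *duel* between $f$ and $g$, we inspect $M$ fresh points and query the first on which $f$ and $g$ disagree. The classifier that is correct there wins. If there is no such point, $f$ wins.

Let $a$, $b$ and $w$ be the probabilities that only $f$ errs, that only $g$ errs, and that both err. If a query is made, $f$ wins with probability $b/(a+b)$. So, reading $0/0$ as $0$, the winner has expected error at most

$$w+\frac{2ab}{a+b}+a(1-a)^M\le 2\min\{\mathrm{er}(f),\mathrm{er}(g)\}+\frac1M .$$

Set $g_L=h_L$. For $j=L-1,\dots,1$, let $g_j$ be the winner of a duel between $h_j$ and $g_{j+1}$. Output $g_1$. The number of queries is at most $\sum_j n_j+L-1\le n$.

Condition on the candidates and put $e_j=\mathbb E[\mathrm{er}(g_j)]+1/M$. The displayed bound gives $e_j\le2e_{j+1}$ for $j<L$, and $e_j\le2(\mathrm{er}(h_j)+1/M)$ for all $j$. Hence $e_1\le2^j\,\mathrm{er}(h_j)+\varepsilon$ for every $j$. ∎

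**Lemma 2.2** (Zero–one law). *Consider a property of samples that is inherited by subsets. Either it holds $P^m$-almost surely for every $m\ge1$, or its probability under $P^m$ tends to $0$.*

*Proof.* If its probability at size $m_0$ is $\rho<1$, then splitting into independent groups bounds its probability at size $m$ by $\rho^{\lfloor m/m_0\rfloor}$. ∎

## 3 Arbitrarily Fast and Exponentially Fast Rates

We first compute a list of labelings of a large unlabeled pool that is likely to contain the true one. We then find the true labeling with few queries and give the labeled pool to a passive learner. Throughout this section, fix one of the three types and assume that $\mathbb H$ has no infinite tree of that type.

### 3.1 The Game

In round $k$, an adversary presents a challenge of order $k$ and a responder picks one of its options. The responder wins if, after finitely many rounds, the picked options form an unrealizable sample. A winning strategy for the adversary would be an infinite tree. By Theorem A.1, the responder therefore has a universally measurable winning strategy $\sigma$.

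A *history* is a finite, possibly empty, sequence of challenges of orders $1,2,\dots$, answered according to $\sigma$. It is *stuck* on a set $S$ of labeled examples if, whichever challenge comes next, the option picked by $\sigma$ is not contained in $S$.

A *block* is an unlabeled tuple $z\in\mathcal X^t$. Its histories are those with at most $t$ challenges, all of whose points come from $z$. Their number is bounded by some $N_t<\infty$ that depends only on $t$. The block *accepts* $S$ if one of its histories is stuck on $S$. Acceptance is inherited by subsets of $S$.

Given $B\ge1$ blocks of length $t$ and a pool $x\in\mathcal X^m$, define the list

$$F_t(x)=\big\{y\in\{0,1\}^m:\text{ at least half of the blocks accept }(x,y)\big\}.$$

### 3.2 Properties of the Lists

The *star number* of $F\subseteq\{0,1\}^m$ is the largest size of a set $I$ of coordinates with the following property: there are $c\in\{0,1\}^m$ and vectors $y^i\in F$, $i\in I$, such that within $I$ the vector $y^i$ differs from $c$ exactly at $i$. We do not require $c\in F$. The $y^i$ are distinct, so the star number is at most $|F|$.

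**Lemma 3.1.**

*(a) For every realizable $P$ there is $t=t(P)$ such that, for all $B$ and $m$, if the blocks are drawn from $P_{\mathcal X}^t$ and $(X,Y)$ from $P^m$, all independently, then $\Pr[Y\notin F_t(X)]\le e^{-B/8}$.*

*(b) For all $t$, all blocks and all $x\in\mathcal X^m$, we have $|F_t(x)|\le2N_t(m+1)^t$. For the star type, $F_t(x)$ has star number at most $2tN_t$. For the Littlestone type, $|F_t(x)|\le2N_t$.*

*Proof.* (a) Draw an infinite i.i.d. sequence $S_\infty=((X_i,Y_i))_{i\ge1}$. Almost surely, all of its finite subsets are realizable. Starting from the empty history, keep appending challenges whose picked options lie in $S_\infty$ for as long as this is possible. Since $\sigma$ wins, the process stops at a history that is stuck on $S_\infty$. This is a history of $(X_1,\dots,X_t)$ for all large $t$. Hence, for some fixed $t$, with probability at least $3/4$ the block $(X_1,\dots,X_t)$ accepts every finite subset of $S_\infty$.

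Call a block *safe* if it accepts $P^m$-almost every sample, for every $m$. The examples after the $t$-th are independent of the block. By Lemma 2.2, an unsafe block has probability zero of accepting all of their finite subsets. So a random block is safe with probability at least $3/4$.

By Hoeffding's inequality, at least half of the $B$ blocks are safe, except with probability at most $e^{-B/8}$. When they are, $Y\in F_t(X)$ almost surely.

(b) Let $G\subseteq F_t(x)$ be nonempty. By averaging, some block accepts $(x,y)$ for at least half of the $y\in G$. So a single history of that block is stuck on $(x,y)$ for all $y$ in a subfamily $G'$ with

$$|G'|\ge |G|/(2N_t).$$

The next challenge after this history has order $k\le t+1$. No challenge of order $k$ can have each of its options contained in some $(x,y)$ with $y\in G'$, because $\sigma$ must pick one of them. We apply this three times.

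- Take $G=F_t(x)$. For every type, $G'$ cannot shatter $t+1$ coordinates. Sauer's lemma gives $|G'|\le(m+1)^t$.
- For the star type, take $G=\{y^i:i\in I\}$ as in the definition of the star number. Any $k$ members of $G'$, restricted to their $k$ indices, would be the options of a star challenge. So $|G'|\le t$.
- For the Littlestone type, take $G=F_t(x)$. Two members of $G'$ would give both labels to some point. So $|G'|\le1$. ∎

The size bound implies that the lists have bounded VC dimension. The standard one-inclusion argument, written out in Appendix B, then gives the following.

**Corollary 3.2.** *There are passive learners $A_1,A_2,\dots$ such that, for every realizable $P$ and $t=t(P)$, some constant $C$ satisfies $\mathbb E_{S\sim P^m}[\mathrm{er}(A_t(S))]\le C/m$ for all $m\ge1$.*

### 3.3 The Algorithm

**Lemma 3.3** (Halving). *If $F\subseteq\{0,1\}^m$ has star number at most $s$, then an unknown $y\in F$ can be identified by querying at most $s\log_2|F|$ coordinates.*

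*Proof.* Let $V\subseteq F$ consist of the vectors consistent with the answers so far, and suppose that $|V|\ge2$. Let $c$ be their coordinatewise majority. Choose a minimal set $I$ such that every member of $V\setminus\{c\}$ differs from $c$ somewhere in $I$. By minimality, for each $i\in I$ some member differs from $c$ within $I$ exactly at $i$. Thus $|I|\le s$.

Query $I$. If all answers agree with $c$, only $c$ can remain. Otherwise some answer contradicts the majority. In both cases at most half of $V$ remains, so there are at most $\log_2|F|$ rounds. ∎

**Theorem 3.4.** *A class with no infinite Littlestone tree is learnable at every rate $R$. A class with no infinite star tree is learnable at rate $e^{-n}$.*

*Proof.* For $t\le L$, candidate $h_t$ draws a pool $X$ of $m=m(t,n)$ points and $m$ blocks of length $t$. It runs Lemma 3.3 on $F_t(X)$ and gives the labeled pool to $A_t$. If halving does not produce a labeling within $n_t$ queries, it outputs the constant $0$. We select among the candidates by Lemma 2.1.

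Fix $P$ and $t=t(P)$. Whenever $t\le L$ and the query bound of Lemma 3.3 is at most $n_t$, Lemma 3.1(a) and Corollary 3.2 give

$$\mathbb E[\mathrm{er}(\hat h_n)]\le2^t\big(C/m+e^{-m/8}\big)+\varepsilon\le 2^t(C+8)/m+\varepsilon. \tag{1}$$

For the Littlestone type, the query bound is $2N_t\log_2(2N_t)$, regardless of $m$. Take $m=\lceil1/R(n)\rceil$ and $\varepsilon=R(n)$. Then (1) holds for all large $n$ and is $O(R(n))$.

For the star type, the query bound is $2tN_t\big(\log_2(2N_t)+t\log_2(m+1)\big)$. Take

$$m=\lceil2^{\gamma_tn}\rceil,\qquad \gamma_t=\frac1{2^{t+3}t^2N_t},\qquad\varepsilon=e^{-n}.$$

The query bound is then $n/2^{t+2}+O_t(1)$, which is at most $n_t$ for large $n$. So (1) holds and is exponentially small. ∎

## 4 Sublinear Rates

Assume that $\mathbb H$ has no infinite VCL tree, and fix a realizable $P$ for the analysis.

To see the idea, consider intervals in $[0,1]$, with uniform marginal and all labels $0$. After any finite sample, both labels remain possible at almost every point. Now draw one more point $z$ and insist that both labels remain possible at $z$. This forces the label $0$ everywhere outside the small gap of the sample that contains $z$. In general, a tuple will play the role of $z$.

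### 4.1 Maximal Tuples

We say that $\mathbb H_S$ *shatters* $z\in\mathcal X^k$ if $S\cup(z,y)$ is realizable for all $y\in\{0,1\}^k$. Call $z$ *free* if, for every $m$, it is shattered by $\mathbb H_S$ for $P^m$-almost every $S$. The empty tuple is free. Write $z\cdot w$ for concatenation. A free tuple $z$ is *maximal* if

$$P_{\mathcal X}\{x: z\cdot x\text{ is free}\}=0 .$$

Let $p_k$ be the probability that $z\sim P_{\mathcal X}^k$ is maximal.

**Lemma 4.1.** *There is $k\ge0$ with $p_k>0$.*

*Proof.* Suppose not. Call $z$ *generic* if, for every $j\ge0$, the tuple $z\cdot w$ is not maximal for $P_{\mathcal X}^j$-almost every $w$. By assumption, the empty tuple is generic.

Let $z$ be free and generic. By Fubini's theorem, $z\cdot x$ is generic for almost every $x$. Taking $j=0$ shows that $z$ is not maximal, so $z\cdot x$ is free for a set of $x$ of positive measure. Hence some $z\cdot x$ is both free and generic.

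Iterating gives an infinite sequence all of whose prefixes are shattered by $\mathbb H$. Cut it into consecutive segments of lengths $1,2,3,\dots$, and place the $k$-th segment at every node of depth $k-1$. This is an infinite VCL tree, a contradiction. ∎

### 4.2 Inferring Labels

The following routine labels $m$ points with at most $q$ queries.

> **Label$(k,q,m)$**
>
> 1. Draw an unlabeled tuple $z\sim P_{\mathcal X}^k$.
> 2. Query $\lfloor q/2\rfloor$ fresh points, obtaining a sample $S$.
> 3. Draw a pool of $m$ fresh points. At a pool point $x$, call the label $y$ *plausible* if $\mathbb H_{S\cup\{(x,y)\}}$ shatters $z$.
> 4. If exactly one label is plausible at $x$, assign it. Otherwise query $x$, or assign $0$ if the budget is exhausted.

**Lemma 4.2.** *Fix $k$, and let $q\to\infty$ with $m=O(q)$. The routine labels the whole pool correctly with probability at least $p_k-o(1)$.*

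*Proof.* Condition on a maximal $z$. Adding a correctly labeled pool point to $S$ gives an i.i.d. sample. Since $z$ is free, the true label is almost surely plausible. So all inferred labels are correct. Moreover, $x$ needs a query only when both labels are plausible, that is, when $\mathbb H_S$ shatters $z\cdot x$.

For almost every $x$, the tuple $z\cdot x$ is not free. By Lemma 2.2, the probability that $\mathbb H_S$ shatters it tends to $0$. By bounded convergence, the expected number of pool points that need a query is $m\cdot o(1)=o(q)$. By Markov's inequality, the remaining budget suffices with probability tending to $1$. Integrating over maximal $z$ proves the claim. ∎

### 4.3 The Algorithm

**Proposition 4.3.** *For every passive learner $A$, there is an active learner that has expected error $o(1/n)$ under every realizable $P$ for which $A$ has expected error $O(1/m)$ on $m$ examples.*

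*Proof.* Fix a sequence $k_2,k_3,\dots$ in which every nonnegative integer occurs infinitely often. Let $h_1$ be the output of $A$ on $n_1$ queried examples. For $2\le j\le L$, let $h_j$ be the output of $A$ on the pool produced by Label$(k_j,n_j,4^jn)$. Select by Lemma 2.1 with $\varepsilon=n^{-2}$.

Suppose that $A$ has expected error at most $C/m$ under $P$. Let $E_j$ be the event that pool $j$ is labeled correctly. On $E_j$, the candidate $h_j$ equals the output of $A$ on the pool with its true labels. Without conditioning, that pool is an i.i.d. sample, so

$$\mathbb E[\mathrm{er}(h_j)\mathbf 1_{E_j}]\le \frac C{4^jn}.$$

Fix $2\le a\le b$. Once $L\ge b$,

$$\min_{j\le L}2^j\,\mathrm{er}(h_j)\le\sum_{j=a}^b2^j\,\mathrm{er}(h_j)\mathbf 1_{E_j}+2\,\mathrm{er}(h_1)\prod_{j=a}^b(1-\mathbf 1_{E_j}).$$

The candidates use disjoint data, so $h_1,E_a,\dots,E_b$ are independent. Taking expectations, and using $n_1=\lfloor n/4\rfloor$ and Lemma 4.2, we get

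$$\limsup_{n\to\infty}\,n\,\mathbb E[\mathrm{er}(\hat h_n)]\le 2^{1-a}C+8C\prod_{j=a}^b(1-p_{k_j}).$$

By Lemma 4.1, a fixed factor smaller than $1$ recurs infinitely often, so the product tends to $0$ as $b\to\infty$. Now let $a\to\infty$. ∎

**Theorem 4.4.** *If $\mathbb H$ has no infinite VCL tree, one active learner has expected error $o(1/n)$ under every realizable $P$.*

*Proof.* Take the learners $A_t$ of Corollary 3.2 for the VCL type. Let candidate $t$ run the learner that Proposition 4.3 builds from $A_t$, with budget $n_t$. Select by Lemma 2.1 with $\varepsilon=n^{-2}$. For $t=t(P)$, the expected error is at most $2^t\cdot o(1/n_t)+n^{-2}=o(1/n)$. ∎

## 5 Lower Bounds

We use a gliding hump argument. Hard finite problems are added to the distribution one at a time, each with so little mass that it barely affects the earlier ones.

Let $F$ be a nonempty family of labelings of a nonempty finite set $D\subseteq\mathcal X$. We identify each labeling with a sample. Consider deterministic procedures that adaptively query at most $n$ values of an unknown $f\in F$ and then guess $f$. Call $F$ *$(n,r)$-hard* if every such procedure mislabels at least an $r$-fraction of $D$, on average over $f\in F$.

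**Lemma 5.1.** *Let $\mathcal S$ be a nonempty collection of nonempty realizable samples, and let $r(n)>0$. Suppose that, for each $S\in\mathcal S$ and all large $n$, there is an $(n,r(n))$-hard family $F$ with $S\cup f\in\mathcal S$ for all $f\in F$. Then for every learner and every rate $R=o(r)$, some realizable $P$ has $\mathbb E[\mathrm{er}(\hat h_n)]\ge R(n)$ infinitely often.*

*Proof.* Let $e_n(P)$ be the learner's expected error under $P$. It is the probability of an event involving $u(n)+1$ i.i.d. examples. So, in terms of total variation distance,

$$|e_n(P)-e_n(Q)|\le(u(n)+1)\,\mathrm{TV}(P,Q). \tag{2}$$

We construct $S_i\in\mathcal S$, distributions $P_i$ supported on $S_i$, and budgets $q_1<q_2<\cdots$. Start with any $S_0\in\mathcal S$ and the uniform distribution $P_0$ on it.

At stage $i\ge1$, choose $0<\delta_i\le2^{-i}$ such that

$$(u(q_l)+1)\,\delta_i\le2^{-i}R(q_l)\qquad\text{for all }1\le l<i. \tag{3}$$

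Then choose $q_i$ so large that $\delta_i\,r(q_i)\ge2R(q_i)$ and that the hypothesis gives a $(q_i,r(q_i))$-hard family $F$ for $S_{i-1}$. For $f\in F$, put

$$Q_f=(1-\delta_i)P_{i-1}+\delta_i\,\mathrm{Uniform}(f).$$

These distributions have the same marginal. Once the unlabeled data and any internal randomness are fixed, the learner with budget $q_i$ is a deterministic procedure that makes at most $q_i$ queries to $f$. So the average of $e_{q_i}(Q_f)$ over $f$ is at least $\delta_ir(q_i)\ge2R(q_i)$. Choose $f$ with $e_{q_i}(Q_f)\ge2R(q_i)$, and set $P_i=Q_f$ and $S_i=S_{i-1}\cup f$.

Since $\mathrm{TV}(P_i,P_{i-1})\le\delta_i$, the $P_i$ converge in total variation to some $P$. A concept that agrees with $S_i$ has error at most $\mathrm{TV}(P,P_i)$ under $P$, so $P$ is realizable. By (2) and (3), for every $l\ge1$,

$$e_{q_l}(P)\ge2R(q_l)-\sum_{i>l}2^{-i}R(q_l)\ge R(q_l).\qquad∎$$

**Theorem 5.2.** *For every learner there is a realizable $P$ with $\mathbb E[\mathrm{er}(\hat h_n)]\ge R(n)$ infinitely often, in each of the following cases:*

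- *$\mathbb H$ has an infinite Littlestone tree and $R(n)=e^{-2n}$;*
- *$\mathbb H$ has an infinite star tree and $R$ is any rate that is $o(1/n)$;*
- *$\mathbb H$ has an infinite VCL tree and $R$ is any rate.*

*Proof.* We verify the hypothesis of Lemma 5.1 in each case.

**Littlestone trees.** Let $T$ be the countable set of points in the tree, and let $K$ be the closure of $\{h|_T:h\in\mathbb H\}$ in $\{0,1\}^T$. By compactness, every infinite branch agrees with some member of $K$. Different branches need different members, so $K$ is uncountable. By the Cantor–Bendixson theorem, it has a nonempty subset $K'$ without isolated points. Let $\mathcal S$ consist of the nonempty finite restrictions of members of $K'$. These are realizable.

Each $S\in\mathcal S$ has infinitely many extensions in $K'$. Choose $2^{n+1}$ of them, and form $D$ by taking one point of disagreement for each pair. Then $|D|\le2^{2n+1}$. Let $F$ consist of their restrictions to $D$. A procedure with $n$ queries has at most $2^n$ possible guesses, so it is wrong on at least half of $F$. Thus we may take $r(n)=4^{-n-1}$, and $e^{-2n}=o(r(n))$.

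**Star and VCL trees.** Let $\mathcal S$ consist of the nonempty subsets of the samples read along finite paths from the root. Given $S\in\mathcal S$ and large $n$, extend its path to a node whose challenge has order $k=2n+2\ge4$. Let $F$ be the options at that node, so that $S\cup f\in\mathcal S$ for all $f\in F$. The $k$ points are distinct, since any two of the coordinates get different labels in some option, and every option is realizable.

For a star tree, follow the run in which every query is answered according to the center. It touches at most $n$ points, and every $f$ whose flipped point is untouched produces this same run. So at most $n+1$ guesses occur on the $2n+2$ members of $F$. At least half are guessed incorrectly, and we may take $r(n)=1/(4n+4)$.

For a VCL tree, at least half of the points are not queried. Given the answers, their labels are uniformly random. We may take $r(n)=1/4$. ∎

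This completes the proof of Theorem 1.2.

## 6 Conclusion

The characterization follows from a one-query tournament, a list of labelings, a maximal tuple and a gliding hump. Our lower bounds use that $u(n)$ is fixed in advance, as it is in Theorem 1.2. They do not address the question, left open by Hanneke et al. (2024), of whether the characterization persists when $P_{\mathcal X}$ is known.

## A Omitted Details from Section 1

### A.1 Quoted Results

**Theorem A.1** (Gale and Stewart, 1953; Bousquet et al., 2021, Theorem B.1). *Consider an infinite game where, in each round, the adversary moves in a Polish space and then the responder moves in a countable set. Suppose that the set $W$ of plays won by the responder is coanalytic, and that every play in $W$ has a finite prefix all of whose continuations lie in $W$. Then either the adversary has a winning strategy, or the responder has a universally measurable winning strategy.*

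Beyond elementary probability and measure theory, we also use three classical facts.

- **Sauer (1972).** A family $F\subseteq\{0,1\}^m$ of VC dimension at most $d$ has at most $(m+1)^d$ members.
- **Haussler et al. (1994).** For such a family, the hypercube edges with both ends in $F$ can be oriented so that every out-degree is at most $d$.
- **Cantor–Bendixson (see Kechris, 1995).** An uncountable closed subset of a Polish space has a nonempty closed subset without isolated points.

### A.2 Measurability

As in Hanneke et al. (2024), we assume that $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h$. The realizable samples of a given length form a projection of a Borel set. This set is therefore analytic, and so universally measurable. The plays won by the adversary in Section 3.1 form a countable intersection of analytic sets. Hence $W$ is coanalytic and Theorem A.1 applies.

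Universal measurability is preserved by composition, by countable set operations, and by integrating out a variable. So the sets of safe blocks and of free, maximal and generic tuples are universally measurable. Fubini's theorem is applied to the completed measures.

To decide whether a history is stuck on a finite sample, one checks only the finitely many next challenges whose points lie in that sample. Each of our algorithms therefore combines finitely many Borel operations, realizability tests and evaluations of $\sigma$, and is universally measurable. Each uses a number of unlabeled points determined by $n$.

## B Omitted Details from Section 3

*Proof of Corollary 3.2.* Suppose that $F_t(x)$ shatters a set $I$ of coordinates. Acceptance is inherited by subsets, so $F_t(x|_I)=\{0,1\}^I$. Lemma 3.1(b) gives $2^{|I|}\le2N_t(|I|+1)^t$. Thus every list has VC dimension at most some $d_t$ that depends only on $t$. For each subset of a finite cube with VC dimension at most $d_t$, fix an orientation with out-degrees at most $d_t$. Also fix a Borel linear order on $\mathcal X$.

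Given $m$ examples, $A_t$ forms $B=\lfloor m/(2t)\rfloor$ blocks from the first $Bt$ points. If $B=0$, it outputs the constant $0$. To predict at a test point, it sorts that point together with the remaining training points into a tuple $x$ of length $\ell\ge m/2$.

If the test point equals one of these training points, $A_t$ copies its label. Otherwise the known labels have two completions in $\{0,1\}^\ell$. If both lie in $F_t(x)$, it predicts according to the head of the edge between them. If just one does, it follows that one. If neither does, it predicts $0$.

Condition on the blocks and on the sorted tuple $x$ with its true labels $y$. Equal points almost surely have equal labels, so $y$ is well defined. By exchangeability, the test example is a uniformly random one of the $\ell$ entries. If $y\in F_t(x)$, a mistake at entry $i$ requires an edge leaving $y$ in direction $i$, and there are at most $d_t$ such edges. Acceptance does not depend on the order of a sample, so for $t=t(P)$ Lemma 3.1(a) gives

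$$\mathbb E[\mathrm{er}(A_t(S))]\le \frac{2d_t}{m}+e^{-B/8}=O(1/m).\qquad∎$$
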